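\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OL}{\mathrm{OL}}
\newcommand{\IL}{\mathrm{IL}}
\newcommand{\WIL}{\mathrm{WIL}}
\newcommand{\un}{\mathsf{u}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Exact Tradeoff between Information Loss and Operation Loss in Representations for Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Replacing an observation by a lossy representation costs both information about the class label and classification accuracy. Silva, Tobar, Vicu\~na and Cordova proved that the loss in accuracy vanishes whenever a weak form of the information loss does, and later work bounds the former by a square root of the latter. We determine the relationship exactly. For every label distribution, we find all attainable triples formed by {\bf i)} the Bayes error of the observation, {\bf ii)} the Bayes error of the representation and {\bf iii)} the information loss, weak or ordinary. The lower boundary of this region is a closed-form inequality that depends on neither the label distribution nor the number of classes. Fano's inequality and the reverse Fano inequality are two of its special cases. We deduce the optimal bound in terms of the loss in accuracy alone, and the optimal constant under a margin condition. Finally, we characterize the models for which a vanishing weak information loss is necessary, as well as sufficient, for a vanishing loss in accuracy.
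\end{abstract}

\section{Introduction}
\label{sec_intro}
Let $X$ be an observation, $Y$ a class label and $U=\eta(X)$ a representation of $X$. Many learning methods choose $\eta$ to keep the \emph{information loss} $\IL=I(X;Y|U)$ small. What matters for classification, however, is the \emph{operation loss} $\OL$, the increase in the minimum probability of error (MPE) when $U$ is used in place of $X$.

Silva, Tobar, Vicu\~na and Cordova \cite{silva} connected the two through the \emph{weak information loss} $\WIL=I(\tilde U;Y|U)\le \IL$, where $\tilde U$ is the optimal decision based on $X$. Their main theorem \cite[Th.~2]{silva} states that $\WIL\to0$ implies $\OL\to0$ along any sequence of representations.\footnote{Theorem numbers in \cite{silva} refer to the arXiv version of December 2021.} A rate follows from the later bound of Gy\"orfi, Linder and Walk \cite[Cor.~1]{glw}. Applied to the observation $(U,\tilde U)$, it gives
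\begin{equation}\label{eq_glw}
\WIL\ \ge\ 2\,\OL^2 .
\end{equation}
This bound can be far from tight. If a representation raises the MPE from $1\%$ to $2\%$, then (\ref{eq_glw}) certifies a loss of $0.0002$ nats, whereas we will see that the least possible loss is about $26$ times larger. This leads to the question studied here: given the MPE before and after encoding, exactly which information losses are possible?

\subsection{Contributions}
Let $a$ and $b$ be the optimal probabilities of correct classification from $X$ and from $U$, so that $\OL=a-b$. Our main inequality (Theorem~\ref{th_main}) is $\WIL\ge\Phi(a,b)$, for an explicit function $\Phi$. Theorem~\ref{th_region} shows that it is attained for every label distribution and every feasible pair $(a,b)$, and it completes the description of the attainable region. The lower bound remains exact when mutual information is replaced by its analogue for any $f$-divergence, or for a R\'enyi divergence of order less than one (Proposition~\ref{pro_div}).

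From this inequality we obtain the best possible quantitative form of the theorem of \cite{silva}: Theorem~\ref{th_modulus} gives the least weak information loss compatible with a given operation loss, for each number of classes. Theorem~\ref{th_margin} refines it using the distribution of the margin of the model, and it yields the optimal constant under Tsybakov's condition.

In the converse direction, \cite[Th.~3]{silva} shows that $\OL\to0$ implies $\WIL\to0$ if the MPE rule is unique. Theorem~\ref{th_iff} replaces uniqueness by a necessary and sufficient condition. It also gives an information criterion that is equivalent to $\OL\to0$ in every model.

\subsection{Related Work}
The classical results compare one error probability with one conditional entropy. Fano's inequality bounds the entropy from above, and Ho and Verd\'u \cite{ho} give its sharp form for a prescribed label distribution. The sharp bound from below, or reverse Fano inequality, appears in Kovalevsky \cite{kov} and Feder and Merhav \cite{feder}. Subtracting these bounds for $U$ and for $X$ gives the upper boundary of our region, so only its attainability is new. The opposite subtraction does not give the lower boundary, and for small $\OL$ it is typically negative.

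Square-root bounds on the excess minimum risk for general loss functions are developed in \cite{xu,glw}. Omanwar, Alajaji and Linder \cite{oal} extend them to R\'enyi, Jensen--Shannon and Sibson measures. For the $0$--$1$ loss, the generalized Fano inequality of Han and Verd\'u \cite{han}, applied conditionally on $U$, improves (\ref{eq_glw}) to the binary divergence $d(a\|b)$. Our proof starts with their data-processing step and with a variational bound of the kind used in \cite{xu,glw}. It then exploits the decomposition of a distribution into uniform layers, which is a standard device in majorization and is closely related to the reverse Fano inequality.

Yang, Eminyan, Schl\"uter and Ney \cite{yang}, building on \cite{schluter}, find the tight bound between divergence and excess error for an \emph{arbitrary} mismatched posterior under a constraint on the Bayes error. The posterior induced by a representation is a conditional expectation of the true one, and for this class their bound is not tight. For binary labels and the squared loss, Perez-Lebel et al.\ \cite{perez} give tight bounds between the grouping loss and the regret of a calibrated classifier. The exponent in our margin corollary is the one known for binary surrogate losses \cite{bjm}. What we add there is the optimal constant, for the weak loss and for any number of classes. To our knowledge, the exact region has not been determined before.

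\subsection{Organization}
Sections~\ref{sec_prelim} and~\ref{sec_basic} fix the notation and introduce $\Phi$. Section~\ref{sec_main} presents the main inequality and the attainable region. Section~\ref{sec_rates} derives the optimal rates, and Section~\ref{sec_iff} treats the converse implication. Section~\ref{sec_summary} summarizes the results. The main proofs are in Section~\ref{sec_proofs}, and two supporting facts are proved in the appendices.

\section{Preliminaries}
\label{sec_prelim}
A \emph{model} is the law $\mu_{X,Y}$ of a pair $(X,Y)$ with $X\in\mathbb{R}^n$ and $Y\in\mathcal{Y}=\{1,\dots,M\}$, $M\ge2$. For a random object $Z$, we write $p_Z(y)=\PP(Y=y|Z)$ for the posterior and
\[
\ell(\mu_{Z,Y})=1-\E\max_{y}p_Z(y)
\]
for the MPE. Logarithms are natural. We denote by $\mathcal{H}$ the entropy of a probability vector, by $h$ the binary entropy and by $\un_S$ the uniform distribution on a nonempty set $S\subset\mathcal{Y}$. We also use
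\[
d(s\|q)=s\log\frac sq+(1-s)\log\frac{1-s}{1-q},\qquad
g(x)=d\Big(\frac{1+x}2\,\Big\|\,\frac12\Big).
\]
Pinsker's inequality gives $d(s\|q)\ge2(s-q)^2$ and $g(x)\ge x^2/2$.

\subsection{Representations and Decision Rules}
A \emph{representation} is a measurable function $U=\eta(X)$, with finite or continuous range.\footnote{A randomized encoder is covered by taking $(X,U)$ as the observation, which does not change the posterior.} Let
\[
A_y=\big\{x:\ \mu_{Y|X}(y|x)=\max_{j}\mu_{Y|X}(j|x)\big\}.
\]
An \emph{MPE rule} is a measurable map $r:\mathbb{R}^n\to\mathcal{Y}$ with $x\in A_{r(x)}$ for all $x$. It is \emph{unique} if all MPE rules agree almost surely. The rule that selects the smallest optimal label is denoted by $\tilde r$.

\subsection{The Three Losses}
Given a model, a representation and an MPE rule $r$, put $\tilde U=r(X)$ and
\[
a=1-\ell(\mu_{X,Y}),\qquad b=1-\ell(\mu_{U,Y}).
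\]
We call $a$ and $b$ the \emph{accuracies}. They satisfy $\max_y\mu_Y(y)\le b\le a\le1$. The losses are
\[
\OL=a-b,\qquad \WIL=I(\tilde U;Y|U),\qquad \IL=I(X;Y|U),
\]
and $\WIL\le\IL$ by data processing. The definition in \cite{silva} takes $r=\tilde r$. All our inequalities hold for every MPE rule.

\section{Formalization and Basic Results}
\label{sec_basic}
\begin{definition}[\cite{silva}]
A sequence of representations $\{U_i\}_{i\ge1}$ is \emph{operationally sufficient} (OS) if $\ell(\mu_{U_i,Y})\to\ell(\mu_{X,Y})$. It is \emph{weakly information sufficient} (WIS) if $I(\tilde r(X);Y|U_i)\to0$.
\end{definition}

Our bounds depend on the position of an accuracy among the numbers $1,\frac12,\frac13,\dots$ For $c\in(0,1]$, let
\[
k_c=\lfloor1/c\rfloor,\qquad w_c=k_c\big((k_c+1)c-1\big)\in(0,1].
\]
Let $K_c$ be a random integer equal to $k_c$ with probability $w_c$ and to $k_c+1$ otherwise. Then $\E[1/K_c]=c$. If $c\ge1/M$, then $K_c\le M$ almost surely.

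\begin{definition}
For $0<b\le a\le1$, with $k=k_b$, $w=w_b$ and the convention $0\cdot\infty=0$,
\begin{equation}\label{eq_phi}
\Phi(a,b)=\min_{\substack{s,t\in[0,1]\\ ws+(1-w)t=a}}
\Big\{w\,d\Big(s\,\Big\|\,\frac1k\Big)+(1-w)\,d\Big(t\,\Big\|\,\frac1{k+1}\Big)\Big\}.
\end{equation}
\end{definition}

This minimum can be evaluated through the conjugate function
\begin{equation}\label{eq_psi}
\psi_\lambda(q)=\sup_{s\in[0,1]}\{\lambda s-d(s\|q)\}=\log\big(1+(e^\lambda-1)q\big).
\end{equation}

\begin{proposition}\label{pro_dual}
The minimum in (\ref{eq_phi}) is attained at a point with $s\ge1/k$ and $t\ge1/(k+1)$, and
\begin{equation}\label{eq_dual}
\Phi(a,b)=\sup_{\lambda\ge0}\big\{\lambda a-\E\,\psi_\lambda(1/K_b)\big\}.
\end{equation}
If $b<a<1$, let $z$ be the positive root of
\begin{equation}\label{eq_quad}
(1-a)z^2+\big(k-1+w-(2k-1)a\big)z-ak(k-1)=0 .
\end{equation}
Then $z>1$, the point $s=z/(z+k-1)$, $t=z/(z+k)$ is a minimizer, and
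\begin{equation}\label{eq_closed}
\Phi(a,b)=a\log z-w\log\frac{z+k-1}{k}-(1-w)\log\frac{z+k}{k+1}.
\end{equation}
In the remaining cases, $\Phi(b,b)=0$ and $\Phi(1,b)=\E\log K_b$.
\end{proposition}
The proof is in Appendix~\ref{app_dual}.

\section{The Exact Interplay between the Losses}
\label{sec_main}
The key step is an extremal property of $K_b$. It limits how well any probabilistic guess based on $U$ can score, in terms of the accuracy of $U$ alone.

\begin{lemma}\label{lm_layers}
Let $b=\E\max_yp_U(y)$, and let $q_U$ be any probability vector on $\mathcal{Y}$ that depends measurably on $U$. For every concave nondecreasing $\psi:[0,1]\to\mathbb{R}$,
\[
\E\,\psi\big(q_U(Y)\big)\ \le\ \E\,\psi(1/K_b).
\]
\end{lemma}

\subsection{The Main Inequality}
\begin{theorem}\label{th_main}
Let $U$ be any random object, let $V$ and $Y$ take values in $\mathcal{Y}$, and suppose that $a=\PP(V=Y)$ is at least $b=\E\max_yp_U(y)$. Then
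\begin{equation}\label{eq_general}
I(V;Y|U)\ \ge\ \Phi(a,b).
\end{equation}
In particular, for every model, representation and MPE rule,
\begin{equation}\label{eq_main}
\WIL\ \ge\ \Phi\big(1-\ell(\mu_{X,Y}),\,1-\ell(\mu_{U,Y})\big).
\end{equation}
\end{theorem}
Lemma~\ref{lm_layers} and Theorem~\ref{th_main} are proved in Section~\ref{proof_main}.

Some consequences of Theorem~\ref{th_main}:
\begin{enumerate}
\item If $U$ is constant and $Y$ is uniform, then $b=1/M$ and (\ref{eq_general}) reads $I(V;Y)\ge d(a\|1/M)$. This is Fano's inequality. If instead $V=Y$, it reads
\begin{equation}\label{eq_rfano}
H(Y|U)\ \ge\ \E\log K_b,
\end{equation}
which is the reverse Fano inequality \cite{kov,feder}.

\item Joint convexity of $d$ gives $\Phi(a,b)\ge d(a\|b)\ge2(a-b)^2$. The first inequality is strict whenever $a>b$ and $1/b$ is not an integer. This follows from (\ref{eq_dual}) and the strict concavity of $\psi_\lambda$ if $a<1$, and from the strict concavity of the logarithm if $a=1$.

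\item If $\varepsilon=\ell(\mu_{U,Y})\in(0,\frac12]$, then $K_b$ equals $2$ with probability $2\varepsilon$ and $1$ otherwise. Since $d(s\|1)=\infty$ for $s<1$, the bound becomes
\begin{equation}\label{eq_low}
\WIL\ \ge\ 2\varepsilon\,g(\OL/\varepsilon)\ \ge\ \OL^2/\varepsilon .
\end{equation}
With $\varepsilon_0=\ell(\mu_{X,Y})$, the bound of \cite[Th.~2]{yang} gives $\IL\ge(\varepsilon+\varepsilon_0)\,g(\OL/(\varepsilon+\varepsilon_0))$ in this range. The middle term of (\ref{eq_low}) is at least twice as large, and the ratio tends to $4$ as $\OL\to0$ with $\varepsilon_0>0$ fixed. Table~\ref{tab} gives a numerical comparison.

\item If some MPE rule is a function of a known statistic $\eta^*(X)$, then $I(\eta^*(X);Y|U)\ge\Phi(a,b)$ by data processing. This makes the results for classes of models in \cite[Ths.~4 and 5]{silva} quantitative as well.
\end{enumerate}

\begin{table}[h]
\centering
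\caption{Lower bounds on the information loss when the MPE rises from $0.01$ to $0.02$}
\label{tab}
\begin{tabular}{lc}
\toprule
Bound & Value (nats)\\
\midrule
Gy\"orfi, Linder and Walk \cite{glw} & $0.20\times10^{-3}$\\
Yang et al.\ \cite{yang} & $1.70\times10^{-3}$\\
Han and Verd\'u \cite{han}, conditional form & $3.12\times10^{-3}$\\
Theorem~\ref{th_main} (attained) & $5.23\times10^{-3}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Attainable Region}
Fix a label distribution $\mu$, ordered so that $\mu(1)\ge\dots\ge\mu(M)$. For $b\in[\mu(1),1]$, let
\[
R_b=\big(b,\ \min\{\mu(2),\theta\},\ \dots,\ \min\{\mu(M),\theta\}\big),
\]
with $\theta\in[0,\mu(2)]$ chosen so that the entries sum to one. This is the extremal distribution of \cite{ho}, denoted by $\mathcal{R}(\mu,1-b)$ in \cite{silva}. Put
\[
\Psi_\mu(a,b)=\mathcal{H}(R_b)-\E\log K_a .
\]

\begin{theorem}\label{th_region}
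For every model with $\mu_Y=\mu$, every representation and every MPE rule,
\begin{equation}\label{eq_region}
\Phi(a,b)\ \le\ \WIL\ \le\ \IL\ \le\ \Psi_\mu(a,b).
\end{equation}
Conversely, let $\mu(1)\le b\le a\le1$. Then $\Phi(a,b)\le\Psi_\mu(a,b)$, and for every $T$ between these two values, endpoints included, there are a finitely supported model with $\mu_Y=\mu$, a finite quantizer and an MPE rule with accuracies $a,b$ and $\WIL=\IL=T$. If $a>b$, and either $T=\Phi(a,b)$ or $T<\Psi_\mu(a,b)$, the model can be chosen to have a unique MPE rule.
\end{theorem}
The proof is in Section~\ref{proof_region}.

Interpretation of Theorem~\ref{th_region}:
\begin{enumerate}
\item Inequality (\ref{eq_main}) cannot be improved at any pair of error probabilities. This remains so if $M$ and $\mu_Y$ are known, or if $\WIL$ is replaced by the larger quantity $\IL$.
\item In the models that attain $\Phi$, the representation narrows the label down to a list of $k_b$ or $k_b+1$ equally likely candidates. The discarded part of $X$ multiplies the odds of one candidate by a factor $z$, which is the same for all lists.
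\item By the last assertion, the convention for breaking ties can matter only when $a=b$ or on the upper boundary.
\end{enumerate}

\subsection{Other Information Measures}
Call a divergence $D$ \emph{admissible} if it satisfies the data-processing inequality and its binary version $d_D:[0,1]^2\to[0,\infty]$ is jointly convex, lower semicontinuous and zero on the diagonal. All $f$-divergences are admissible, and so are the R\'enyi divergences of order in $(0,1)$ \cite{erven}. Define
\[
\IL_D=\E\,D(\mu_{X|U,Y}\|\mu_{X|U}),\qquad \WIL_D=\E\,D(\mu_{\tilde U|U,Y}\|\mu_{\tilde U|U}),
\]
and let $\Phi_D$ be given by (\ref{eq_phi}) with $d_D$ in place of $d$.

\begin{proposition}\label{pro_div}
If $D$ is admissible, then $\IL_D\ge\WIL_D\ge\Phi_D(a,b)$. For every $\mu$ and all $\mu(1)\le b\le a\le1$, both inequalities are equalities for some model with $\mu_Y=\mu$, some quantizer and some MPE rule with accuracies $a,b$.
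\end{proposition}
This is proved together with Theorems~\ref{th_main} and~\ref{th_region}. The R\'enyi and Jensen--Shannon measures in \cite[Ths.~1 and 2]{oal} are of the form $\IL_D$. Proposition~\ref{pro_div} therefore gives the optimal distribution-free form of those bounds for the $0$--$1$ loss.

\section{Optimal Rates from WIS to OS}
\label{sec_rates}
We first record a simple consequence of Theorem~\ref{th_main}.

\begin{corollary}\label{cor_rate}
For every model and representation, $\OL\le\sqrt{\ell(\mu_{X,Y})\,\WIL}+\WIL$. For each value of $\ell(\mu_{X,Y})$ in $(0,\frac12)$, the coefficient $1$ of the square root cannot be reduced.
\end{corollary}
\begin{IEEEproof}
We have $\OL^2\le\ell(\mu_{U,Y})\WIL=(\ell(\mu_{X,Y})+\OL)\WIL$, by (\ref{eq_low}) if $\ell(\mu_{U,Y})\le\frac12$ and by $\WIL\ge2\,\OL^2$ otherwise. Solving for $\OL$ gives the bound. The first inequality in (\ref{eq_low}) is attained by Theorem~\ref{th_region}, and $g(x)\sim x^2/2$ as $x\to0$. Letting $\OL\to0$ proves optimality.
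\end{IEEEproof}

\subsection{A Distribution-Free Result}
For $j\ge1$, $\lambda\ge0$ and $0\le\delta\le1-1/M$, let
\[
G_j(\lambda)=\log\frac{e^\lambda+j-1}{j}-\frac\lambda j,\qquad
F_M(\delta)=\sup_{\lambda\ge0}\Big\{\lambda\delta-\max_{1\le j\le M}G_j(\lambda)\Big\}.
\]
The function $F_M$ is convex and $F_M(0)=0$. Hoeffding's lemma gives $G_j(\lambda)\le\lambda^2/8$, so $F_M(\delta)\ge2\delta^2$. We write
\[
\delta_j(\lambda)=G_j'(\lambda)=\frac{e^\lambda}{e^\lambda+j-1}-\frac1j,\qquad \delta_j(\infty)=1-\frac1j .
\]

\begin{theorem}\label{th_modulus}
Let $0\le\delta\le1-1/M$. Among all $M$-class models and representations with $\OL=\delta$, the minimum of $\WIL$ and the minimum of $\IL$ both equal $F_M(\delta)$.

For $2\le j<M$, the equation $G_j=G_{j+1}$ has exactly one positive root $\lambda_j$, and these roots increase with $j$. With $\lambda_1=0$ and $\lambda_M=\infty$,
\begin{equation}\label{eq_arcs}
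F_M(\delta)=d\Big(\frac1j+\delta\,\Big\|\,\frac1j\Big)
\quad\text{for }\ \delta_j(\lambda_{j-1})\le\delta\le\delta_j(\lambda_j),\quad j=2,\dots,M .
\end{equation}
Between the arcs with indices $j$ and $j+1$, the function $F_M$ is affine with slope $\lambda_j$.
\end{theorem}
The proof is in Section~\ref{proof_modulus}.

In particular, $F_2(\delta)=g(2\delta)=\log2-h(\frac12-\delta)$. For $M\ge3$, the same formula holds for
\[
\delta\le\delta^*=\delta_2(\lambda_2)\approx0.240,
\]
where $e^{\lambda_2}\approx2.851$ is the root $z>1$ of $3(z+1)=2(z+2)z^{1/6}$. Thus the worst case for a small operation loss is binary. As the loss grows, each number of classes from $3$ to $M$ becomes the worst case in turn.

\subsection{A Margin-Dependent Result}
The \emph{margin} $\Gamma$ is the difference between the largest and the second largest entries of $p_X$, counted with multiplicity. Let $Q$ be the quantile function of $\Gamma$, and for $\delta>0$ let
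\[
m(\delta)=\max\Big\{m\in[0,1]:\ \int_0^mQ(v)\,dv\le2\delta\Big\}.
\]

\begin{theorem}\label{th_margin}
For every model and every representation with $\OL=\delta>0$,
\begin{equation}\label{eq_margin}
\WIL\ \ge\ m(\delta)\,F_M\Big(\frac{\delta}{m(\delta)}\Big).
\end{equation}
Conversely, for every law of $\Gamma$ on $[0,1]$ and every $0<\delta\le\E\Gamma/2$, there are a model with that margin law, a three-cell quantizer and an MPE rule with $\OL=\delta$ and $\WIL=m(\delta)\,g(2\delta/m(\delta))$. They attain (\ref{eq_margin}) if $M=2$ or $\delta/m(\delta)\le\delta^*$.
\end{theorem}
The proof is in Section~\ref{proof_margin}. The next statement applies it under Tsybakov's condition \cite{tsy}.

\begin{corollary}\label{cor_tsy}
Let $\alpha>0$ and $\tau\in(0,1]$. If $\PP(\Gamma\le t)\le(t/\tau)^\alpha$ for all $t\ge0$, then every representation satisfies
\[
\WIL\ \ge\ 2\Big(\frac{\alpha\tau}{2(1+\alpha)}\Big)^{\frac{\alpha}{1+\alpha}}\ \OL^{\frac{2+\alpha}{1+\alpha}} .
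\]
The exponent and the constant are optimal for all $\alpha$, $\tau$ and $M$.
\end{corollary}
\begin{IEEEproof}
The hypothesis gives $Q(v)\ge\tau v^{1/\alpha}$, so $2\delta\ge\frac{\alpha\tau}{1+\alpha}\,m(\delta)^{(1+\alpha)/\alpha}$. Insert this in $\WIL\ge2\delta^2/m(\delta)$, which follows from (\ref{eq_margin}). For optimality, take $Q(v)=\tau v^{1/\alpha}$ in the converse part of Theorem~\ref{th_margin} and let $\delta\to0$. The bound on $m(\delta)$ is then an equality and $\delta/m(\delta)\to0$, so $\WIL\sim2\delta^2/m(\delta)$.
\end{IEEEproof}

\subsection{An Illustrative Example}
The example in \cite{silva} has two equiprobable Gaussian classes on the line, with opposite means and equal variances. The representation $U_i$ reports whether $X$ lies to the left of, inside or to the right of $[-2^{-i},2^{-i}]$. The margin increases with $|X|$, so the central cell contains exactly the points of smallest margin. If this cell has probability $m_i$, then by symmetry
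\[
2\,\OL=\int_0^{m_i}Q(v)\,dv,\qquad \WIL=m_i\,g(2\,\OL/m_i).
\]
Hence (\ref{eq_margin}) is an equality for every $i$. No representation of this model with the same operation loss as $U_i$ has a smaller weak information loss. Here $\OL$ is of order $4^{-i}$ and $\WIL$ is of order $8^{-i}$, while (\ref{eq_glw}) gives only the order $16^{-i}$.

\section{On the Necessity of WIS}
\label{sec_iff}
When the posterior has ties, an OS sequence may approach an MPE rule other than $\tilde r$, and it can then fail to be WIS. The next result says exactly when such a failure is possible.

\begin{theorem}\label{th_iff}
Fix a model.
\begin{itemize}
\item[i)] A sequence $\{U_i\}_{i\ge1}$ is OS if and only if $\inf_rI(r(X);Y|U_i)\to0$, where the infimum is over all MPE rules.
\item[ii)] WIS and OS are equivalent for all sequences of representations if and only if, for each $y\in\mathcal{Y}$, the rule $\tilde r$ is $\mu_X$-almost surely constant on $A_y$.
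\end{itemize}
\end{theorem}
The proof is in Section~\ref{proof_iff}.

If the MPE rule is unique, the sets $A_y$ are almost surely disjoint and $\tilde r=y$ on $A_y$. So part ii) contains \cite[Th.~3]{silva}. The new condition is strictly weaker than uniqueness. For example, it holds when $M=3$ and $p_X(1)=p_X(2)\ne p_X(3)$ almost surely, although the MPE rule is then not unique if $\mu_X(A_1)>0$.

\section{Summary and Final Discussions}
\label{sec_summary}
The implication from WIS to OS is the limiting case of the inequality $\WIL\ge\Phi(a,b)$. This inequality is attained for every label distribution, and together with (\ref{eq_region}) it determines which information losses are compatible with two given error probabilities. Any sharper bound must use further features of the model or of the representation.

The margin law is one such feature, and for it our answer is partial. Theorem~\ref{th_margin} is exact for two classes. For more classes, it is exact when $\delta\le\E\Gamma/2$ and $\delta/m(\delta)\le\delta^*$, and we do not claim tightness outside this range. Our arguments also rely on the symmetry of the $0$--$1$ loss, so they do not replace the bounds of \cite{glw,oal} for general loss functions.

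\section{Proofs of the Main Results}
\label{sec_proofs}

\subsection{Proof of Lemma~\ref{lm_layers} and Theorem~\ref{th_main}}
\label{proof_main}
\begin{IEEEproof}[Proof of Lemma~\ref{lm_layers}]
Let $L$ be the affine function that agrees with $\psi$ at $1/(k_b+1)$ and $1/k_b$. By concavity, $\psi\le L$ outside the open interval between these two points. That interval contains no reciprocal of an integer, so
\begin{equation}\label{eq_chord}
\psi(1/j)\le L(1/j)\quad\text{for all integers }j\ge1 .
\end{equation}

Fix a value of $U$, write $p=p_U$ and $q=q_U$, and order the labels so that $p(1)\ge\dots\ge p(M)$. Put $p(M+1)=0$ and $\omega_j=j\,(p(j)-p(j+1))\ge0$. Then
\[
p=\sum_{j=1}^M\omega_j\,\un_{\{1,\dots,j\}},\qquad \sum_j\omega_j=1,\qquad \sum_j\frac{\omega_j}{j}=p(1).
\]
Since $\psi$ is concave and nondecreasing and $\sum_{y\le j}q(y)\le1$,
\[
\sum_yp(y)\psi(q(y))=\sum_j\omega_j\,\frac1j\sum_{y\le j}\psi(q(y))
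\le\sum_j\omega_j\,\psi(1/j)\le L\big(\max_yp(y)\big),
\]
where the last step uses (\ref{eq_chord}). Averaging over $U$ gives $\E\psi(q_U(Y))\le L(b)=\E\psi(1/K_b)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th_main}]
Put $q_U(y)=\PP(V=y|U)$ and $s_U(y)=\PP(V=y|U,Y=y)$, so that $\E s_U(Y)=a$. For given $U$ and $Y=y$, apply data processing to the map $v\mapsto\one\{v=y\}$. For every $\lambda\ge0$, this gives the first inequality in
\begin{align*}
I(V;Y|U)&=\E\,D_{\mathrm{KL}}(\mu_{V|U,Y}\|\mu_{V|U})\ \ge\ \E\,d\big(s_U(Y)\,\|\,q_U(Y)\big)\\
&\ge\ \lambda a-\E\,\psi_\lambda(q_U(Y))\ \ge\ \lambda a-\E\,\psi_\lambda(1/K_b).
\end{align*}
The second inequality is (\ref{eq_psi}), and the third is Lemma~\ref{lm_layers}. Taking the supremum over $\lambda$ and using (\ref{eq_dual}) proves (\ref{eq_general}). The choice $V=\tilde U$ gives (\ref{eq_main}).
\end{IEEEproof}

The same argument proves the inequality in Proposition~\ref{pro_div}. Define $\psi_\lambda$ by the supremum in (\ref{eq_psi}) with $d_D$ in place of $d$. It is concave because $d_D$ is jointly convex. For $\lambda\ge0$ we have $\lambda q\le\psi_\lambda(q)\le\lambda=\psi_\lambda(1)$, so it is finite and, being concave with a maximum at $1$, nondecreasing. Appendix~\ref{app_dual} proves (\ref{eq_dual}) for every admissible $D$. Finally, $\IL_D\ge\WIL_D$ by data processing.

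\subsection{Proof of Theorem~\ref{th_region}}
\label{proof_region}
\subsubsection{Preliminaries}
For probability vectors $p$ and $v$, write $p\prec v$ if, for every $j$, the sum of the $j$ largest entries of $p$ is at most that of $v$. This holds if and only if $p$ is a convex combination of permutations of $v$ \cite[Ch.~2]{moa}. In that case, $\mathcal{H}(p)\ge\mathcal{H}(v)$ by concavity.

\begin{lemma}\label{lm_sets}
If $p$ is a probability vector on $\mathcal{Y}$ and $\max_yp(y)\le c\le1$, there is a random set $S\subset\mathcal{Y}$ such that $|S|$ has the law of $K_c$ and $\E\,\un_S=p$.
\end{lemma}
The proof is in Appendix~\ref{app_sets}.

All observations constructed below take finitely many values, which we identify with points of $\mathbb{R}^n$. To \emph{mix} two constructions, we choose between them by a coin toss and include its outcome in both $X$ and $U$. Mixing averages $\mu_Y$, $a$, $b$, $\WIL$ and $\IL$, and it preserves uniqueness of the MPE rule.

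\subsubsection{Main Argument}
\begin{IEEEproof}
\emph{Step 1: the bounds.} By Theorem~\ref{th_main}, only the last inequality in (\ref{eq_region}) remains. Applying (\ref{eq_rfano}) to $X$ gives $H(Y|X)\ge\E\log K_a$. It therefore suffices to show that $H(Y|U)\le\mathcal{H}(R_b)$. This is the bound of \cite{ho}, and we include a short proof for general $U$.

Let $j_0\ge2$ be the last index with $\mu(j_0)\ge\theta$. The vector $R_b$ is nonincreasing. Its $j$th partial sum equals $b$ at $j=1$, is affine in $j$ for $1\le j\le j_0$, and equals that of $\mu$ for $j\ge j_0$. Let $v$ be the expectation of the nonincreasing rearrangement of $p_U$. The partial sums of $v$ are concave in $j$, equal $b$ at $j=1$, and are at least those of $\mu$. Hence $R_b\prec v$, and $H(Y|U)\le\mathcal{H}(v)\le\mathcal{H}(R_b)$.

\emph{Step 2: the lower endpoint.} Apply Lemma~\ref{lm_sets} with $p=\mu$ and $c=b$. Let $U=S$, and let $Y$ be uniform on $S$. Then $\mu_Y=\mu$, and the accuracy of $U$ is $\E[1/K_b]=b$. Let $k=k_b$, and take a minimizer $(s,t)$ as in Proposition~\ref{pro_dual}. Put $s_k=s$ and $s_{k+1}=t$, so that $s_j\ge1/j$. Given $(S,Y)$, let $V=Y$ with probability $s_{|S|}$, and otherwise let $V$ be uniform on $S\setminus\{Y\}$. This is well defined because $s_1=1$ when $k=1$. Put $X=(S,V)$.

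Given $S$, the variable $V$ is uniform on $S$. The posterior given $X$ puts mass $s_{|S|}\ge1/|S|$ on $V$ and spreads the rest evenly over $S\setminus\{V\}$. So $V$ is an MPE decision, with accuracy $\E s_{|S|}=a$. Since $X=(U,V)$,
\[
\WIL=\IL=\E\,d\big(s_{|S|}\,\|\,1/|S|\big)=\Phi(a,b).
\]
If $b<a<1$, the posterior probability of $V$ is $z>1$ times that of any other label in $S$. If $a=1$, then $V=Y$. In both cases the MPE rule is unique.

This construction also gives equality in Proposition~\ref{pro_div}, using a minimizer for $d_D$. Indeed, given $(S,Y)$, the laws $\mu_{V|U,Y}$ and $\mu_{V|U}$ are the images of the Bernoulli laws with parameters $s_{|S|}$ and $1/|S|$ under one kernel, and the map $\one\{V=Y\}$ recovers those Bernoulli laws. Data processing in both directions shows that their divergence is $d_D(s_{|S|}\|1/|S|)$.

\emph{Step 3: the upper endpoint.} We have $R_b(j)\le\mu(j)$ for $j\ge2$, so $\mu\prec R_b$. Let $U_0$ be a random permutation of the vector $R_b$ with mean $\mu$. Each value $p$ of $U_0$ has largest entry $b\le a$. Lemma~\ref{lm_sets} with $c=a$ therefore gives a law $\nu_p$ on nonempty subsets of $\mathcal{Y}$, under which $|S|$ is distributed as $K_a$, and which lies in the polytope
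\[
N(p)=\Big\{\nu\ge0:\ \sum_S\nu(S)\,\un_S=p\Big\}.
\]
Every element of $N(p)$ has total mass one. Given $U_0=p$, draw a vertex $U_1$ of $N(p)$ with mean $\nu_p$. Then draw $S$ from $U_1$, and draw $Y$ uniformly from $S$. Put $U=(U_0,U_1)$ and $X=(U,S)$. We have $p_U=U_0$ and $p_X=\un_S$, and $|S|$ has the law of $K_a$. Thus $\mu_Y=\mu$, the accuracies are $a$ and $b$, and $\IL=\Psi_\mu(a,b)$.

It remains to find an MPE rule with $\WIL=\IL$. At a vertex $\nu$ of $N(p)$, the vectors $\un_S$ with $\nu(S)>0$ are linearly independent, since a dependence would allow $\nu$ to be perturbed in two opposite directions. The matrix with these columns thus has a nonsingular square submatrix that uses every column. A nonzero term in the expansion of its determinant assigns distinct labels $y_\nu(S)\in S$ to these sets. The decision $V=y_{U_1}(S)$ is optimal because $p_X=\un_S$. Moreover, $(U,V)$ determines $X$, so $\WIL=\IL$.

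\emph{Step 4: intermediate values and uniqueness.} Steps 1 and 2 show that $\Phi(a,b)\le\Psi_\mu(a,b)$. Mixing the constructions of Steps 2 and 3 gives every value in between. For the last assertion of the theorem, it is enough, again by mixing, to approach $\Psi_\mu(a,b)$ by models with a unique MPE rule and $\WIL=\IL$.

If $a=1$, the model of Step 3 already has a unique rule. Suppose that $b<a<1$, and take $\beta>0$ so small that $a'=(a-\beta)/(1-\beta)\ge b$. Let $(U,V,Y)$ be given by Step 3 for the pair $(a',b)$. Using an independent coin, let $V'=Y$ with probability $\beta$ and $V'=V$ otherwise. Take $(U,V')$ as the new observation. Then
\[
\PP(Y=y,V'=j|U)=(1-\beta)\,\PP(Y=y,V=j|U)+\beta\,p_U(j)\one\{y=j\}.
\]
The first term is maximized at $y=j$, and $p_U(j)>0$ whenever $\PP(V'=j|U)>0$. So $V'$ is the unique MPE decision, and its accuracy is $(1-\beta)a'+\beta=a$. The law of $(U,Y)$ is unchanged. Conditioning on the coin gives $H(Y|U,V')\le h(\beta)+H(Y|U,V)$, and therefore
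\[
\WIL=\IL\ \ge\ \mathcal{H}(R_b)-\E\log K_{a'}-h(\beta).
\]
Since $c\mapsto\E\log K_c$ is continuous, the right side tends to $\Psi_\mu(a,b)$ as $\beta\to0$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th_modulus}}
\label{proof_modulus}
\begin{IEEEproof}
We have $\psi_\lambda(1/j)=G_j(\lambda)+\lambda/j$ and $\E[1/K_b]=b$. For $b\ge1/M$, formula (\ref{eq_dual}) thus gives
\begin{equation}\label{eq_phiF}
\Phi(a,b)=\sup_{\lambda\ge0}\big\{\lambda(a-b)-\E\,G_{K_b}(\lambda)\big\}\ \ge\ F_M(a-b).
\end{equation}
By Theorem~\ref{th_main}, $\IL\ge\WIL\ge F_M(\OL)$.

Next we find which $G_j$ is largest. For $j\ge2$ and $z=e^\lambda$,
\[
(G_{j+1}-G_j)'(\lambda)=\frac{(z-1)\big(z-j(j-1)\big)}{j(j+1)(z+j-1)(z+j)} .
\]
So $G_{j+1}-G_j$ starts at zero, decreases until $z=j(j-1)$, and then increases to infinity. It has one positive root $\lambda_j$, it is negative before this root and positive after it, and $\delta_{j+1}(\lambda_j)>\delta_j(\lambda_j)$. At $\lambda=\lambda_j$, the strictly concave function $q\mapsto\psi_\lambda(q)-\lambda q$ takes equal values at $1/j$ and $1/(j+1)$. Its value at $1/(j+2)$ is therefore smaller, which means that $\lambda_j<\lambda_{j+1}$. Since $G_2\ge0=G_1$, it follows that $\max_{i\le M}G_i=G_j$ on $[\lambda_{j-1},\lambda_j]$ for $j=2,\dots,M$.

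Fix such a $j$ and a finite $\lambda\in[\lambda_{j-1},\lambda_j]$. Let $U$ be constant and let $Y$ be uniform on $j$ labels. Let $X=Y$ with probability $e^\lambda/(e^\lambda+j-1)$, and otherwise let $X$ be uniform on the other $j-1$ labels. Then $\OL=\delta_j(\lambda)$ and
\[
\WIL=\IL=d\Big(\frac1j+\OL\,\Big\|\,\frac1j\Big)=\lambda\,\OL-G_j(\lambda)\ \le\ F_M(\OL).
\]
Equality must hold, which proves (\ref{eq_arcs}) and its attainment. The endpoint $\delta=1-1/M$ corresponds to $X=Y$ uniform on $\mathcal{Y}$. There $\WIL=\IL=\log M$, which is the limit of $\lambda\delta-G_M(\lambda)$ as $\lambda\to\infty$.

Finally, mix the constructions for $j$ and $j+1$ at $\lambda=\lambda_j$. This gives every $\OL\in[\delta_j(\lambda_j),\delta_{j+1}(\lambda_j)]$, with $\WIL=\IL=\lambda_j\OL-G_j(\lambda_j)\le F_M(\OL)$. Again equality must hold. These intervals and the arcs cover $[0,1-1/M]$.
\end{IEEEproof}

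\subsection{Proof of Theorem~\ref{th_margin}}
\label{proof_margin}
We construct an event of probability at most $m(\delta)$ that carries the whole operation loss, and we apply Theorem~\ref{th_main} conditionally on it.

\begin{IEEEproof}
Let $\hat Y$ be an optimal decision based on $U$, and put
\[
C=\{\tilde U\ne\hat Y\},\qquad \Delta=p_X(\tilde U)-p_X(\hat Y).
\]
Then $\E\Delta=\delta$, with $\Delta\ge\Gamma$ on $C$ and $\Delta=0$ off $C$. Let $e=\E[\Delta|U]$ and $f=\E[\Gamma\one_{C^c}|U]$. Put $\rho=e/f$ if $f>e$, and $\rho=1$ otherwise. With $\xi$ uniform on $[0,1]$ and independent of $(X,Y)$, define
\[
B=C\cup\{\xi\le\rho\}.
\]
Since $\delta>0$, we have $\PP(B)>0$. Also $\E[\Gamma\one_B|U]\le e+\rho f\le2e$. Hence
\[
\int_0^{\PP(B)}Q(v)\,dv\le\E[\Gamma\one_B]\le2\delta,
\]
and so $\PP(B)\le m(\delta)$.

We claim that $\hat Y$ is still an optimal decision based on $U$ under $\PP(\cdot|B)$. The event $B$ is determined by $(X,\xi)$, so $\PP(Y=y,B|U)=\E[p_X(y)\one_B|U]$. Where $\rho=1$, the event $B$ has conditional probability one and there is nothing to prove. Where $\rho<1$, consider a label $y\ne\hat Y$. The difference $p_X(\hat Y)-p_X(y)$ is at least $-\Delta$ on $C$ and at least $\Gamma$ on $C^c$. Therefore
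\[
\E\big[(p_X(\hat Y)-p_X(y))\one_B\,\big|\,U\big]\ \ge\ -e+\rho f=0,
\]
which proves the claim.

Since $C\subset B$, we have $\PP(\tilde U=Y|B)-\PP(\hat Y=Y|B)=\delta/\PP(B)$. Apply (\ref{eq_general}) and (\ref{eq_phiF}) under $\PP(\cdot|B)$, with $V=\tilde U$. Because $\one_B$ is a function of $(U,\tilde U,\xi)$, we obtain
\[
\WIL=I(\tilde U,\xi;Y|U)\ge I(\tilde U,\one_B;Y|U)\ge I(\tilde U;Y|U,\one_B)
\ge\PP(B)\,F_M\Big(\frac{\delta}{\PP(B)}\Big).
\]
The map $m\mapsto mF_M(\delta/m)$ is nonincreasing, since $F_M$ is convex and $F_M(0)=0$. This proves (\ref{eq_margin}).

For the converse, let $X=(\zeta,\sigma)$, where $\zeta$ is uniform on $(0,1)$ and $\sigma$ is independent and uniform on $\{1,2\}$. Given $X$, let $Y=\sigma$ with probability $(1+Q(\zeta))/2$ and $Y=3-\sigma$ otherwise. The margin is $Q(\zeta)$, which has the required law, and $\tilde U=\sigma$ is an MPE decision. Write $m=m(\delta)$. Since $2\delta\le\E\Gamma$, we have $\int_0^mQ(v)\,dv=2\delta$.

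Let $U=0$ if $\zeta\le m$, and $U=\sigma$ otherwise. Only the cell $\{U=0\}$ contributes to $\OL$ and $\WIL$. On this cell, $Y$ is uniform on $\{1,2\}$ and $\sigma$ is its image under a binary symmetric channel with accuracy $\frac12+\delta/m$. Hence $\OL=\delta$ and $\WIL=m\,g(2\delta/m)$. The last assertion follows from (\ref{eq_arcs}) with $j=2$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th_iff}}
\label{proof_iff}
The implications that start from OS adapt the two-stage argument of \cite[Th.~3]{silva} to posteriors with ties.

\begin{IEEEproof}
Theorem~\ref{th_main} gives $I(r(X);Y|U_i)\ge2\,(\ell(\mu_{U_i,Y})-\ell(\mu_{X,Y}))^2$ for every MPE rule $r$. So the condition in i) implies OS, and so does WIS.

Now let $\{U_i\}$ be OS, and let $\hat Y_i$ be an optimal decision based on $U_i$. Let $\Gamma_+>0$ be the gap between $\max_yp_X(y)$ and the largest strictly smaller entry of $p_X$, with $\Gamma_+=1$ if there is none. For every $t>0$, Markov's inequality gives
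\[
\PP(X\notin A_{\hat Y_i})\le\PP(\Gamma_+\le t)+\frac{\ell(\mu_{U_i,Y})-\ell(\mu_{X,Y})}{t}.
\]
Letting $i\to\infty$ and then $t\to0$, we get
\begin{equation}\label{eq_inA}
\PP(X\notin A_{\hat Y_i})\to0 .
\end{equation}
Define $r_i(X)=\hat Y_i$ if $X\in A_{\hat Y_i}$, and $r_i(X)=\tilde r(X)$ otherwise. This is an MPE rule, and $\PP(r_i(X)\ne\hat Y_i)\to0$. By Fano's inequality, $I(r_i(X);Y|U_i)\le H(r_i(X)|U_i)\to0$. This proves i).

For ii), suppose first that $\tilde r$ equals a constant $\kappa(y)$ almost surely on each $A_y$. For an OS sequence, (\ref{eq_inA}) gives $\PP(\tilde r(X)\ne\kappa(\hat Y_i))\to0$. Fano's inequality then gives $H(\tilde r(X)|U_i)\to0$, so the sequence is WIS.

Suppose instead that, on some $A_y$, the rule $\tilde r$ takes two values $j<j'$ with positive probability. Let $U=y$ if $X\in A_y$, and $U=\tilde r(X)$ otherwise. Then $U$ is an MPE decision, so $\OL=0$, and $\{U=y\}=\{X\in A_y\}$. Within this event, $p_X(j)\ge p_X(j')$ where $\tilde r(X)=j$. Where $\tilde r(X)=j'$, we have $p_X(j)<p_X(j')$, because $\tilde r$ selects the smallest optimal label. The conditional laws of $Y$ on these two parts of $\{U=y\}$ are therefore different, and $I(\tilde r(X);Y|U)>0$. The constant sequence $U_i=U$ is OS but not WIS.
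\end{IEEEproof}

\appendices
\section{Proof of Proposition~\ref{pro_dual}}
\label{app_dual}
\begin{IEEEproof}
The first two paragraphs of this proof apply to $d_D$ for every admissible $D$. The minimum exists by compactness and lower semicontinuity. Suppose that a minimizer has $s<1/k$. Since $a\ge b$, we can raise $s$ to $1/k$ and lower $t$ so as to keep the constraint, without going below $1/(k+1)$. The cost does not increase, because $d(\cdot\|q)$ is convex with its minimum at $q$. The case $t<1/(k+1)$ is symmetric, and if $w=1$ the value of $t$ is immaterial.

Use (\ref{eq_phi}) to define $\Phi(\cdot,b)$ on all of $[0,1]$. This function is convex and lower semicontinuous, and it vanishes at $b$. Its conjugate is
\[
\sup_{s,t}\Big\{w\big[\lambda s-d(s\|\tfrac1k)\big]+(1-w)\big[\lambda t-d(t\|\tfrac1{k+1})\big]\Big\}=\E\,\psi_\lambda(1/K_b).
\]
The Fenchel--Moreau theorem gives (\ref{eq_dual}) with the supremum over all real $\lambda$. Since $\psi_\lambda(q)\ge\lambda q$, a negative $\lambda$ contributes at most $\lambda(a-b)\le0$, while $\lambda=0$ contributes $0$. So negative values can be omitted.

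For the Kullback--Leibler divergence, the expression in (\ref{eq_dual}) is concave in $\lambda$. With $z=e^\lambda$, its derivative vanishes when
\[
a=w\,\frac{z}{z+k-1}+(1-w)\,\frac{z}{z+k}.
\]
For $b<1$, the right side is strictly increasing in $z>0$, equals $b$ at $z=1$ and tends to $1$. If $b<a<1$, there is thus exactly one positive solution, and it exceeds $1$. Clearing denominators gives (\ref{eq_quad}), and substitution gives (\ref{eq_closed}). The stated pair $(s,t)$ is feasible and attains the suprema in (\ref{eq_psi}) for $q=1/k$ and $q=1/(k+1)$, so it is a minimizer. The cases $a=b$ and $a=1$ follow directly from (\ref{eq_phi}).
\end{IEEEproof}

\section{Proof of Lemma~\ref{lm_sets}}
\label{app_sets}
\begin{IEEEproof}
Since $c\ge1/M$, we have $K_c\le M$. The vector $v=\E\,\un_{\{1,\dots,K_c\}}$ is nonincreasing, and its $j$th partial sum is $\min\{jc,1\}$. No $j$ entries of $p$ can sum to more than this, so $p\prec v$. Hence $p$ is the mean of the image of $v$ under a random permutation of the labels. Take this permutation independent of $K_c$, and let $S$ be the image of $\{1,\dots,K_c\}$ under it.
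\end{IEEEproof}

\end{document}
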